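# Asymptotically Unbiased Partial AUC Optimization at the Optimal Rate: Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

One-way and two-way partial AUC (OPAUC and TPAUC) evaluate a scorer on its hardest examples, and selecting these examples makes the training objective nonsmooth. Smoothing the selection permits the $\epsilon^{-3}$ rate of variance reduction, but it introduces a bias, and the guarantee deteriorates as the bias shrinks. We determine the cost of a small bias for the squared surrogate loss and smooth nonconvex scorers. For a fixed window that keeps at most half of one class, reaching gradient norm $\epsilon$ with bias $\delta\in[\epsilon^2,1/8]$ takes
$$\tilde\Theta\big(\epsilon^{-3}+\epsilon^{-2}\delta^{-1}\big)$$
model evaluations. Bias $\epsilon$ is therefore attainable at the rate that is already necessary for full AUC. Our algorithm is instance-wise, makes one pass over the data, and needs no assumption on the score distribution. It penalizes changes in the selection on all dyadic time scales, and the penalties pay for the variance of the gradient estimator. In contrast, every solver for a fixed softplus smoothing with bias $\epsilon$ needs $\Omega(\epsilon^{-7/2})$ evaluations.

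## 1 Introduction

The area under the ROC curve (AUC) is a standard metric for imbalanced classification. When only part of the curve is usable, it is replaced by OPAUC, which restricts the false positive rate, or by TPAUC, which also restricts the true positive rate [1, 2]. Training for these metrics means training on the hardest examples of each class. Which examples are hardest depends on the model, so the objective is nonsmooth even when the model and the loss are smooth.

For nonconvex models, one route is to keep the exact objective and use nonsmooth methods. This gives rates of $O(\epsilon^{-4})$ for OPAUC and $O(\epsilon^{-6})$ for TPAUC [3, 4]. The other route is to smooth. Shao et al. [5] combine an instance-wise form of the squared loss with a softplus of sharpness $\kappa$ and a regularizer of weight $\omega$. They obtain bias $O(1/\kappa)$ when $\omega=0$, and rate $O(\epsilon^{-3})$ when $\kappa\le 2+2\omega$. These two conditions are incompatible once $\kappa>2$, which leaves the following question.

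> ***How small can the bias of partial AUC optimization be made while keeping the $\epsilon^{-3}$ rate and an instance-wise update?***

We show that the answer is $\epsilon$, up to logarithmic factors, and we find the optimal cost of every smaller bias down to $\epsilon^2$. Table 1 compares the guarantees.

**Table 1.** Dependence on the accuracy $\epsilon$ and the bias $\delta$, for a fixed window.

| Method | Complexity | Convergence measure | Bias |
|---|---|---|---|
| Exact methods [3, 4] | $O(\epsilon^{-4})$ (OPAUC), $O(\epsilon^{-6})$ (TPAUC) | Moreau envelope | none |
| PAUCI [5] | $O(\epsilon^{-3})$ for fixed $\kappa,\omega$ | gradient norm | fixed |
| Any solver, fixed softplus (Thm. 4) | $\Omega(\epsilon^{-3}\delta^{-1/2})$ | gradient norm | $\delta$ |
| Algorithm 1 (Thm. 2) | $\tilde O(\epsilon^{-3}+\epsilon^{-2}\delta^{-1})$ | gradient norm | $\delta$ |
| Any algorithm (Thm. 3) | $\Omega(\epsilon^{-3}+\epsilon^{-2}\delta^{-1})$ | gradient norm | $\delta$ |

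Our contributions are the following.

- We introduce an *anchored* smoothing of OPAUC and TPAUC. It is an instance-wise minimization problem with two extra scalars, and it keeps a small bias when its anchors change during training.
- We give a one-pass algorithm with the rate in Table 1. It also covers conditional value-at-risk (CVaR) and average top-$k$ losses.
- We prove matching lower bounds for all randomized algorithms, and a polynomially larger lower bound for fixed softplus smoothing.

## 2 Preliminaries

**Notations.** The index $c\in\{+,-\}$ denotes a class and $\bar c$ the other class. The class distributions $\mathcal D_c$ are arbitrary and may be empirical. A window is a pair $\alpha_+=\alpha$, $\alpha_-=\beta$ in $(0,1]$. We write $\mu_c[\phi]=\alpha_c^{-1}\mathbb E_{x\sim\mathcal D_c}\phi(x)$ and $z^+=\max\{z,0\}$. The letter $C$ denotes absolute constants. For a scorer $f_\theta$ with $\theta\in\mathbb R^d$, the *hardness* of an example is $u_+=1-f_\theta(x)$ or $u_-=f_\theta(x)$.

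**OPAUC and TPAUC.** The squared loss of a positive–negative pair is $(1-f_\theta(x)+f_\theta(x'))^2=(u_++u_-)^2$. A *selection* $q=(q_+,q_-)$ is a pair of measurable functions with values in $[0,1]$ and $\mu_c[q_c]=1$. With a known weight decay $\lambda\in[0,1]$, the loss on the selected pairs is
$$A(\theta;q)=\mu_+[q_+u_+^2]+2\mu_+[q_+u_+]\,\mu_-[q_-u_-]+\mu_-[q_-u_-^2]+\tfrac\lambda2\|\theta\|^2. \tag{1}$$
Selecting the hardest $\alpha_c$-fraction of each class maximizes all four moments at once. Hence
$$R(\theta)=\max_q A(\theta;q)$$
is the normalized TPAUC risk of [5], plus weight decay. OPAUC is the case $\alpha=1$, and full AUC is the case $\alpha=\beta=1$.

**Stationarity with bias.** Smoothing replaces the maximizing selection by a nearly maximizing one. The next definition describes the resulting guarantee without fixing a smoothing.

**Definition 1.** A point $\theta$ is *$(\epsilon,\delta)$-stationary* if some selection $q$ satisfies
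$$\|\nabla_\theta A(\theta;q)\|\le\epsilon\qquad\text{and}\qquad R(\theta)-A(\theta;q)\le\delta .$$

These are approximate first-order conditions for the exact problem $\min_\theta\max_q A$.

**Oracle.** An algorithm may draw examples from $\mathcal D_\pm$. A *query* at $(\theta,x)$ returns $f_\theta(x)$ and $\nabla_\theta f_\theta(x)$. We use the following assumption throughout.

**Assumption 1.** For every $x$, we have $f_\theta(x)\in[0,1]$, and both $f_\theta(x)$ and $\nabla_\theta f_\theta(x)$ are $1$-Lipschitz in $\theta$.

**Remark 1.** Each $A(\cdot\,;q)$ is $17$-smooth, so an $(\epsilon,\delta)$-stationary point satisfies
$$R(\theta')\ge R(\theta)-\delta-\epsilon\|\theta'-\theta\|-9\|\theta'-\theta\|^2\quad\text{for all }\theta'.$$
Limits of such points as $\epsilon,\delta\to0$ are therefore stationary for the exact risk. The gradient of the Moreau envelope is $O(\epsilon+\sqrt\delta)$, so the measure used in [3, 4] is recovered at $\delta=\epsilon^2$.

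## 3 Problem Formulation

Fix $0<\delta\le\epsilon\le1/2$. Let $N$ be a sufficiently large absolute constant. Constants written $C$ do not depend on $N$. Set
$$\Lambda=N\log\frac{2}{\alpha\beta\delta},\qquad \kappa=\frac\Lambda\delta,\qquad J=\lceil\log_2\epsilon^{-2}\rceil .$$
Then $1/\kappa\le\epsilon/N$ and $e^{-\Lambda}\le2^{-N}\alpha\beta\delta$.

**Step 1: Instance-wise Reformulation.** We use thresholds in the manner of [6, 7], placed on the hardness. Suppose for the moment that $s_c$ is the exact selection threshold. Put $z_c=u_c-s_c$, $\sigma=s_++s_-$ and $H_c=\mu_c[z_c^+]$. Expanding $(\sigma+z_++z_-)^2$ shows that the risk without weight decay is
$$\sigma^2+2\sigma(H_++H_-)+2H_+H_-+\textstyle\sum_c\mu_c[(z_c^+)^2]. \tag{2}$$
Only $H_+$ and $H_-$ are nonsmooth.

**Step 2: Soft Selection.** From now on the thresholds are free variables, and $w=(\theta,s_+,s_-)$. Define
$$z_c=u_c+2\delta-s_c,\qquad r_\kappa(z)=\frac{\log(1+e^{\kappa z})}{\kappa},\qquad \chi_c(w;x)=r_\kappa'(z_c)=\frac1{1+e^{-\kappa z_c}} .$$
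The shift $2\delta$ lets us keep the thresholds nonnegative. We call $w$ *controlled* if $s_c\in[0,4]$ and $\mu_c[\chi_c]\le4$ for both classes.

**Step 3: Anchoring.** Given anchors $w^0,\dots,w^{J-1}$, replace the hinge in $H_c$ by
$$h_c(w;x)=r_\kappa(z_c)+\frac1{4\kappa J}\sum_{j=0}^{J-1}\big(\chi_c(w;x)-\chi_c(w^j;x)\big)^2,\qquad H_c=\mu_c[h_c]. \tag{3}$$
Let $\bar\chi_c=\frac1J\sum_j\chi_c(w^j;\cdot)$. The weight of an example becomes
$$q_c=\frac{\partial h_c}{\partial z_c}=\chi_c+\tfrac12\chi_c(1-\chi_c)(\chi_c-\bar\chi_c). \tag{4}$$
The factor $\chi_c(1-\chi_c)$ keeps this weight in $[0,1]$. It also makes the effect of the anchors negligible away from the threshold.

**Step 4: Tilting.** The objective is
$$\Phi(w)=\sigma^2+2\sigma(H_++H_-)+2H_+H_-+\textstyle\sum_c\mu_c[(z_c^+)^2]+\tfrac\lambda2\|\theta\|^2-\epsilon\sigma . \tag{5}$$
The last term excludes stationary points that select too many examples. Such points could otherwise occur where the slope of the squared loss vanishes. Write $\tau_c=\sigma+H_{\bar c}$ and $m_c=\mu_c[q_c]$.

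**Lemma 1.** *Suppose that $w$ and all anchors are controlled. Then:*

*(a) $\chi_c/2\le q_c\le3\chi_c/2$ and $0\le1-q_c\le3(1-\chi_c)/2$.*

*(b) $0\le H_c-\mu_c[z_c^+]\le C/\kappa$ and $s_c\le\tau_c\le C$.*

*(c) The derivatives of $\Phi$ are*
$$\nabla_\theta\Phi=\lambda\theta+2\sum_c\mu_c\big[(\tau_cq_c+z_c^+)\nabla u_c\big],\qquad \partial_{s_c}\Phi=2\tau_c(1-m_c)-\epsilon+2\big(H_c-\mu_c[z_c^+]\big).$$

*(d) $\nabla\Phi$ is $C\kappa$-Lipschitz on the ball of radius $1/\kappa$ around $w$.*

**Theorem 1.** *If $w$ and all anchors are controlled and $\|\nabla\Phi(w)\|\le\epsilon/2$, then $\theta$ is $(C\epsilon,C\delta)$-stationary.*

Both proofs are in Appendix B. Theorem 1 holds for any controlled anchors, so an algorithm is free to move them.

## 4 Training Algorithm

Let $[t]_j=2^j\lfloor t/2^j\rfloor$. At step $t$ the anchors are $w^j=w_{[t]_j}$, so anchor $j$ is reset to the current iterate every $2^j$ steps. A subscript $t$ means evaluation at $w_t$ with these anchors. By Lemma 1, it suffices to estimate, for each class, the means $\mu_c[Y_{t,c}]$ and $\mu_c[Z_{t,c}]$ of
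$$Y_{t,c}=q_{t,c}\cdot(1,\nabla u_{t,c}),\qquad Z_{t,c}=z_{t,c}^+\cdot(1,\nabla u_{t,c}).$$
We use a binary-tree estimator of the kind in [8, 9]. The *level* $j(t)$ is the largest $j\le J$ such that $2^j$ divides $t$. Set
$$\eta=\frac{\epsilon}{N\kappa},\qquad T=\Big\lceil\frac{N}{\eta\epsilon}\Big\rceil,\qquad B=N^2\Lambda J^2 .$$

---

**Algorithm 1: Anchored Selection Descent**

**Initialize** $\theta=0$ and $s_+=s_-=3$. **For** $t=0,\dots,T-1$:

1. For each class, draw $\lceil2^{j(t)}B/\alpha_c\rceil$ fresh examples. Let $\hat\mu_c$ be their average divided by $\alpha_c$.
2. If $j(t)=J$, set $\hat Y_{t,c}=\hat\mu_c[Y_{t,c}]$. Otherwise put $t'=t-2^{j(t)}$ and set $\hat Y_{t,c}=\hat Y_{t',c}+\hat\mu_c[Y_{t,c}-Y_{t',c}]$. Compute $\hat Z_{t,c}$ in the same way.
3. Split $\hat Y_{t,c}=(\hat m_c,\hat y_c)$ and $\hat Z_{t,c}=(\hat p_c,\hat v_c)$ into scalar and vector parts. Set
$$\hat\tau_c=\sigma+\hat p_{\bar c}^{\,+},\qquad \hat g=\lambda\theta+2\textstyle\sum_c(\hat\tau_c\hat y_c+\hat v_c),\qquad \hat d_c=2\hat\tau_c(1-\hat m_c)-\epsilon .$$
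4. Update $\theta\leftarrow\theta-\eta\,\hat g/\|\hat g\|$, with $0/0=0$.
5. For each class, decrease $s_c$ by $\eta$ if $\hat d_c>0$ and $s_c\ge\eta$. Otherwise increase it by $\eta$.

**Return** $\theta_t$ for a uniformly random $t<T$.

---

Each example is used in one step only and is evaluated at no more than $J+1$ stored models. The algorithm forms no pairs, does no sorting, and uses $O(dJ)$ memory.

**Theorem 2.** *Let $\alpha,\beta\in(0,1]$ and $\epsilon,\delta\in(0,1/2]$. Run Algorithm 1 with $\epsilon/C$ and $\min\{\epsilon,\delta\}/C$ in place of $\epsilon$ and $\delta$. With probability at least $0.9$ it returns an $(\epsilon,\delta)$-stationary point. The number of queries is*
$$O\Big(\Big(\frac1\alpha+\frac1\beta\Big)\Big(\frac1{\epsilon^3}+\frac1{\epsilon^2\delta}\Big)\log^6\frac1{\alpha\beta\epsilon\delta}\Big),$$
*independently of the dimension and of the size of the data set.*

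The proof is in Appendix C. Its main point is that one quantity appears on both sides of the descent inequality. The difficult part of the estimator's variance over a dyadic block is the mean squared change of $\chi$ across the block. When the block ends, its anchor is reset, and the objective drops by a multiple of that same quantity. These drops absorb the estimation error on every time scale.

**Remark 2.** Let a loss $\ell_\theta(x)$ satisfy Assumption 1. Give the positives score $1$ and the negatives score $\sqrt{(1+\ell_\theta)/2}$. Then $A=\frac12+\frac12\mu_-[q_-\ell_\theta]+\frac\lambda2\|\theta\|^2$. So Theorem 2 also covers nonconvex CVaR and average top-$k$ minimization.

## 5 Lower Bound Analysis

The next two theorems hold for absolute constants $c_0,\epsilon_0>0$ and all $\epsilon\le\epsilon_0$. They apply to every randomized algorithm that succeeds with probability at least $1/2$ on all problems of Section 2. The hard distributions are finite and known, and the algorithm may query any example at any point.

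**Theorem 3.** *Finding an $(\epsilon,\delta)$-stationary point requires, in the worst case,*

*(a) at least $c_0(\alpha^{-1}+\beta^{-1})\,\epsilon^{-2}\delta^{-1}$ queries, if $\epsilon^2\le\delta\le\epsilon$ and $e^{-1/\epsilon}\le\min\{\alpha,\beta\}\le1/2$;*

*(b) at least $c_0\epsilon^{-3}$ queries, if $\delta\le1/8$. This holds for every window, including full AUC.*

**Corollary 1.** *For a fixed window with $\min\{\alpha,\beta\}\le1/2$ and for $\epsilon^2\le\delta\le1/8$, the optimal complexity is $\tilde\Theta(\epsilon^{-3}+\epsilon^{-2}\delta^{-1})$. In the range of Theorem 3(a), the dependence on the window in Theorem 2 is also optimal up to logarithms.*

We next show that a better solver for a fixed softplus objective could not give Theorem 2. Take $\alpha=1$ and $\beta=1/2$, and let $\ell_\theta(x')=\mathbb E_{x\sim\mathcal D_+}(u_+(x)+u_-(x'))^2$. Applying the softplus device of [5] directly to the OPAUC risk gives
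$$R_\kappa(\theta)=\min_s\big\{s+\mu_-[r_\kappa(\ell_\theta-s)]\big\}+\tfrac\lambda2\|\theta\|^2 .$$
Its bias is at most $2\log2/\kappa$, with equality when all negative scores tie.

**Theorem 4.** *For $c_0^{-1}\le\kappa\le c_0\epsilon^{-2}$, finding $\theta$ with $\|\nabla R_\kappa(\theta)\|\le\epsilon$ requires at least $c_0\sqrt\kappa\,\epsilon^{-3}$ queries in the worst case.*

At bias $\epsilon$ this is $\Omega(\epsilon^{-7/2})$, against $\tilde O(\epsilon^{-3})$ for Algorithm 1. Both theorems are proved in Appendix D.

## 6 Conclusion

OPAUC and TPAUC can be optimized instance-wise with bias $\epsilon$ in $\tilde O(\epsilon^{-3})$ model evaluations. Neither the rate nor the bias at that rate can be improved by a polynomial factor, and fixed softplus smoothing cannot achieve both. The results concern stationary points of the squared surrogate. The lower bounds use high dimension and nonzero weight decay. We have not optimized the logarithmic factors or tested the algorithm empirically.

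## Appendix A: Related Work

**Partial AUC Optimization.** Instance-wise formulations of the squared AUC loss begin with [10] and were carried to exact partial AUC selection in [5]. The journal extension [11] adds an exact formulation with one weight per training example and states the same $\epsilon^{-3}$ rate. By Theorem 3, a bound of $O(\epsilon^{-3})$ queries cannot hold uniformly over training sets with bias $o(\epsilon)$. For the coupled compositional problems used in [3, 4], the rate was improved to $O(\epsilon^{-5})$ in [12].

**Nonsmooth Optimization and Variance Reduction.** Weakly convex problems admit the rate $\epsilon^{-4}$ in the Moreau measure [13], and [14] gives a lower bound for that general class. Applying SPIDER [15] to a softplus objective gives $O(\kappa\epsilon^{-3})$, which is again $\epsilon^{-4}$ at bias $\epsilon$. Variance reduction for smooth weakly convex components is studied in [16]. We take normalized steps from [15] and the tree estimator from [8, 9]. Penalties centered at several earlier iterates appear in recursive regularization [17], where they act on the parameters and create strong convexity. Our penalties act on the selection and bound its variation.

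**Lower Bounds.** Chains with hidden directions, soft projections and quadratic confinement come from [18, 19]. The closest construction is [20], which spreads each stage's secret over all components and links stages by flat gates. It treats individually smooth finite sums, and Theorem 3(b) is a counterpart for bounded scores. Theorems 3(a) and 4 hide the secret in the selection.

## Appendix B: Proofs for Section 3

We drop the class index when only one class is involved. At a controlled point, $z\in[-4,2]$. Since $z>0$ implies $\chi>1/2$, we also have $\mu[\mathbb I_{z>0}]\le8$.

### B.1 Proof of Lemma 1

Part (a) follows from $|q-\chi|\le\frac12\chi(1-\chi)$.

For (b), we have $0\le r_\kappa(z)-z^+\le e^{-\kappa|z|}/\kappa\le2\chi/\kappa$. The penalty in (3) is at most $(\chi+\bar\chi)/(4\kappa)$. Integrate these bounds and use $\mu[z^+]\le16$.

Part (c) is the chain rule with $\partial\Phi/\partial H_c=2\tau_c$.

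For (d), $z$ changes by at most $2/\kappa$ on the ball, so $\chi$ changes by a factor of at most $e^2$. We have $|\partial_zh|\le2\chi$ and $|\partial_z^2h|\le2\kappa\chi$. Thus on the ball $H_c$ and $\nabla H_c$ are bounded by $C$, and $\nabla H_c$ is $C\kappa$-Lipschitz. The examples with $z>0$ somewhere on the ball have $\mu$-mass at most $C$. Hence $\mu[(z^+)^2]$ has a $C$-Lipschitz gradient there. ∎

### B.2 Proof of Theorem 1

By Lemma 1(b,c), $|2\tau(1-m)-\epsilon|\le\epsilon/2+C\epsilon/N<\epsilon$. Therefore
$$m<1,\qquad \tau(1-m)\le\epsilon . \tag{6}$$
By Lemma 1(a) and $\kappa\delta=\Lambda$,
$$\mu[(1-q)\mathbb I_{z>\delta}]+\mu[q\,\mathbb I_{z<-\delta}]\le\tfrac32e^{-\Lambda}/\alpha_c\le\delta . \tag{7}$$
Since $\mu[q]<1\le\mu[1]$, we can complete $q$ to a selection $\tilde q\ge q$ by filling the hardest examples first. That is, for some $\zeta\in[-4,2]$, we take $\tilde q=1$ on $\{z>\zeta\}$ and $\tilde q=q$ on $\{z<\zeta\}$, and we fill $\{z=\zeta\}$ fractionally.

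**Bias.** Let $\bar\zeta=\min\{\zeta,\delta\}$. For a nondecreasing $2$-Lipschitz function $\phi$ and any selection $q'$,
$$\mu[(q'-\tilde q)\phi(z)]=\mu\big[(q'-\tilde q)(\phi(z)-\phi(\bar\zeta))\big]\le2\mu[(1-\tilde q)(z-\bar\zeta)^+]+2\mu[\tilde q(\bar\zeta-z)^+].$$
The first integrand on the right vanishes unless $z>\delta$, so its integral is at most $C\delta$ by (7). In the second, $\tilde q=q$. Its part with $z<-\delta$ is at most $C\delta$ by (7), and elsewhere $\bar\zeta-z\le2\delta$.

Both $u$ and $u^2$ have the form $\phi(z)$. So all four moments in (1) are within $C\delta$ of their maxima, and $R(\theta)-A(\theta;\tilde q)\le C\delta$.

**Gradient.** We claim that $\mu[|\tilde qz-z^+|]\le C\epsilon$. The region $|z|\le\delta$ contributes at most $9\delta$, and the region $z>\delta$ contributes at most $C\delta$ by (7). On $z<-\delta$ we have $|z|\le s\le\tau$. That region therefore contributes at most $C\delta+\tau(1-m)\le C\epsilon$, which proves the claim.

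The claim and Lemma 1(b) give $u_c+\mu_{\bar c}[\tilde q_{\bar c}u_{\bar c}]=z_c+\tau_c+O(\epsilon)$, uniformly in $x$. Differentiating (1), we get
$$\nabla_\theta A(\theta;\tilde q)=\lambda\theta+2\sum_c\mu_c[\tilde q_c(z_c+\tau_c)\nabla u_c]+O(\epsilon).$$
Compare this with Lemma 1(c), using the claim and $\tau\mu[\tilde q-q]\le\epsilon$. It differs from $\nabla_\theta\Phi$ by at most $C\epsilon$. ∎

## Appendix C: Proof of Theorem 2

We use the parameters of Sections 3 and 4 and show that the output is $(C\epsilon,C\delta)$-stationary. Rescaling the inputs then gives the theorem. The parameters satisfy
$$\kappa\eta=\epsilon/N,\qquad2^{J/2}\eta\le\epsilon,\qquad2^{-J/2}\le\epsilon,\qquad T\ge2^J,\qquad\log(200T)\le C\Lambda .$$

### C.1 Estimation error

We use Bernstein's inequality in Hilbert space [21]. Let $X_1,\dots,X_n$ be i.i.d. with $\|X_i\|\le M$ and $\mathbb E\|X_i\|^2\le V$. Then, with probability at least $1-2e^{-x}$,
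$$\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|\le\sqrt{2Vx/n}+2Mx/n .$$
Let $W$ be a function averaged in line 2 at a step of level $j$. It is determined before the batch is drawn. Apply the inequality to $W/\alpha_c$ with $x=\log(200T)$. With probability at least $0.96$, all $4T$ averages satisfy
$$\|\hat\mu[W]-\mu[W]\|\le\frac C{NJ}\Big(2^{-j/2}\mu[\|W\|^2]^{1/2}+2^{-j}\sup_x\|W(x)\|\Big). \tag{8}$$
We work on this event from now on.

For a step $n$ with $j(n)<J$, put $n'=n-2^{j(n)}$ and
$$D_n=\mu[(\chi_n-\chi_{n'})^2]^{1/2}.$$
Let $P(t)$ be the set of such steps with $n\le t<n+2^{j(n)}$. It has at most $J$ elements. The error at time $t$ is the sum of the errors made at the steps in $P(t)$ and at step $[t]_J$.

**Lemma 2.** *If $w_0,\dots,w_t$ are controlled, then*
$$\|\hat Z_t-\mu[Z_t]\|\le\frac{C\epsilon}N,\qquad \|\hat Y_t-\mu[Y_t]\|\le\frac CN\Big(\epsilon+\frac1J\sum_{n\in P(t)}2^{-j(n)/2}D_n\Big).$$

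*Proof.* We have $\|Y\|,\|Z\|\le C\chi$ pointwise. So by (8), a step of level $J$ has error at most $C\epsilon/(NJ)$.

Now let $j=j(n)<J$. Steps $n$ and $n'$ share all anchors with index above $j$. Their remaining anchors equal $w_n$ and $w_{n'}$, respectively. Hence $|\bar\chi_n-\bar\chi_{n'}|\le|\chi_n-\chi_{n'}|$, and (4) gives $|q_n-q_{n'}|\le2|\chi_n-\chi_{n'}|$. Between the two steps, $\theta$ and $s$ each move by at most $2^j\eta$. Thus, pointwise,
$$\|Y_n-Y_{n'}\|\le C\big(|\chi_n-\chi_{n'}|+2^j\eta\chi_n\big),\qquad\|Z_n-Z_{n'}\|\le C2^j\eta(\chi_n+\chi_{n'}).$$
Both expressions are at most $C2^j\epsilon$, because $|\chi_n-\chi_{n'}|\le2^j\kappa\eta$. By (8), the errors at step $n$ are at most $\frac C{NJ}(2^{-j/2}D_n+\epsilon)$ for $Y$ and $\frac{C\epsilon}{NJ}$ for $Z$. Summing proves the lemma. ∎

**Lemma 3.** *All of $w_0,\dots,w_T$ are controlled.*

*Proof.* If $s\ge3$, then $z\le-1$ and $\mu[\chi]\le2^{-N}$. In particular, $w_0$ is controlled. Suppose that $w_0,\dots,w_t$ are controlled. Then $D_n\le4$ for $n\le t$, and Lemma 2 gives $|\hat m-m|\le1/4$.

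If $s\ge3$, then $\hat m\le1/2$ and $\hat\tau\ge3$, so $s$ decreases. Together with line 5, this keeps $s$ in $[0,4]$.

If $s$ increases, no value of $z$ increases, because $u$ moves by at most $\eta$. So $\mu[\chi]$ does not increase. If $s$ decreases, then $\hat m<1$. Hence $\mu[\chi_t]\le2m\le5/2$, and $\mu[\chi_{t+1}]\le\frac52e^{2\kappa\eta}\le4$. ∎

Let $G_t=\|\nabla_\theta\Phi_t(w_t)\|+\sum_c|\partial_{s_c}\Phi_t(w_t)|$. Let $E_t$ be the error of $(\hat g,\hat d_+,\hat d_-)$ in the same norm. Lemmas 1 and 2 give $|\hat\tau_c-\tau_{t,c}|\le C\epsilon/N$ and $\|\hat Y_{t,c}\|\le C$. Therefore
$$E_t\le\frac CN\Big(\epsilon+\frac1J\sum_{n\in P(t)}\sum_c\tau_{t,c}2^{-j(n)/2}D_{n,c}\Big).$$
For $n\in P(t)$ of level $j$, Lemma 1(b) gives $\tau_t\le\tau_n+C2^j\eta+C/\kappa$. Since $D_n\le4$ and $\tau_n\le C$, it follows that
$$\tau_t2^{-j/2}D_n\le\tau_n2^{-j/2}D_n+C\epsilon\le2^{-j}\tau_nD_n^2/\epsilon+C\epsilon .$$
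Define $F_n=\sum_c\tau_{n,c}D_{n,c}^2$, with $F_n=0$ at level $J$. Each $n$ belongs to $P(t)$ for at most $2^{j(n)}$ values of $t$. Hence
$$\eta\sum_{t<T}E_t\le\frac{C\eta T\epsilon}N+\frac C{N^2\kappa J}\sum_{n<T}F_n . \tag{9}$$

### C.2 Descent

For any vectors $g$ and $\hat g$, we have $-\langle g,\hat g/\|\hat g\|\rangle\le-\|g\|+2\|\hat g-g\|$. The same bound holds for the sign steps in line 5.

It remains to check a forced increase when $s<\eta$. In that case $z\ge\delta$ everywhere, so $1-m\le\frac32e^{-\Lambda}$. Lemma 1(c) then gives $\partial_s\Phi_t<0$, so the step has the correct sign. By Lemma 1(d),
$$\Phi_t(w_{t+1})\le\Phi_t(w_t)-\eta G_t+2\eta E_t+C\eta\epsilon/N . \tag{10}$$

Next consider the change of anchors at step $n$. The penalties with index at most $j(n)$ become zero at $w_n$, and the others are unchanged. If $j(n)<J$, the old anchor with index $j(n)$ was $w_{n'}$. So $H_c(w_n)$ falls by at least $D_{n,c}^2/(4\kappa J)$. Since $\sigma,H_+,H_-\ge0$, formula (5) gives
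$$\Phi_n(w_n)\le\Phi_{n-1}(w_n)-\frac{F_n}{2\kappa J}. \tag{11}$$

Sum (10) and (11). For large $N$, the terms $F_n$ in (11) absorb those in (9). Also $\Phi_0(w_0)\le C$ and $\Phi_T(w_T)\ge-C$. Thus
$$\frac1T\sum_{t<T}G_t\le\frac C{\eta T}+\frac{C\epsilon}N\le\frac{C\epsilon}N .$$
For large $N$, at least $95\%$ of the steps have $G_t\le\epsilon/2$, and Theorem 1 applies to each of them. The success probability is at least $0.96\cdot0.95>0.9$.

Finally, step $t$ evaluates its examples only at $\theta_{[t]_0},\dots,\theta_{[t]_J}$, and $\sum_{t<T}2^{j(t)}\le CJT$. So the number of queries is
$$O\big((\alpha^{-1}+\beta^{-1})J^2BT\big)=O\big((\alpha^{-1}+\beta^{-1})\Lambda^2J^4\epsilon^{-2}\delta^{-1}\big).\qquad∎$$

## Appendix D: Proofs of the Lower Bounds

Symbols defined in this appendix are local to it. Instances I, II and III will prove Theorem 3(a), Theorem 3(b) and Theorem 4, respectively. We choose absolute constants in the following order: $K$ large, $M$ large, $\gamma$ small, and $\epsilon_0$ small.

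### D.1 Construction

Swapping the classes and replacing $f$ by $1-f$ preserves the problem, so assume $\beta\le\alpha$. All positives have score $1$. Each *real* negative $i$ has probability $\beta/k$ and score $\sqrt{\ell_i(\theta)}$. Any remaining probability goes to a dummy negative with score $0$. With $\nu_i=q_-(i)/k\in[0,1/k]$,
$$A(\theta;q)=\sum_i\nu_i\ell_i+\tfrac\lambda2\|\theta\|^2,\qquad \nu:=\sum_i\nu_i\le1 .$$
For a length scale $\rho\in[\epsilon/\gamma,1]$ and an integer $L\ge1$, put
$$\Delta=\epsilon\rho,\qquad\lambda=\epsilon/\rho,\qquad k=\lfloor\gamma^2/\epsilon^2\rfloor,\qquad T=\lfloor\gamma/\Delta\rfloor .$$
Write $\theta=\rho w$ and $w=(y,\xi_1,\dots,\xi_T)$, where $y\in\mathbb R^{kL}$, $\xi_t\in\mathbb R^D$, and $D$ is large.

**Secrets.** Let $e_{j,l}$, for $j\le k$ and $l\le L$, be the standard basis of $\mathbb R^{kL}$. For each stage $t\le T$, independently draw a uniform unit vector $v_t\in\mathbb R^D$. For each stage $t$ and group $j\le k$, independently draw a uniform location $l_{t,j}\le L$ and a uniform sign $\sigma_{t,j}$. Set
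$$S_t=\{\sigma_{t,j}e_{j,l_{t,j}}:j\le k\},\qquad m_t=k^{-1/2}\textstyle\sum_{e\in S_t}e .$$

**The chain.** Fix the following smooth maps, all with bounded first and second derivatives.

- $\Gamma$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
- $\varphi$ is nondecreasing, with $|\varphi|\le3$ and $\varphi(x)=x$ on $[-2,2]$.
- $\Pi$ is a radial map equal to the identity on the ball of radius $2M$. It satisfies $\|\Pi\|\le4M$, $\|\nabla\Pi\|\le1$ and $\|\nabla^2\Pi\|\le C$ in every dimension.

Define
$$x_t=\langle v_t,\Pi(\xi_t)\rangle,\qquad r_t=\langle m_t,\Pi(y)\rangle,\qquad\tilde y=\Pi(\rho y)/\rho,$$
$$\vartheta_t=\tfrac\pi2\Gamma(x_t-1),\qquad p_t=\cos^2\vartheta_t\prod_{s<t}\sin^2\vartheta_s,$$
$$g_0=-10\sum_tp_t\Gamma(r_t)\varphi(x_t)-M\sum_t\int_0^{x_t}\Gamma(a)\,da .$$
The weights $p_t$ sum to at most one and mark the first unfinished stage. The first term of $g_0$ reveals $v_t$ once $y$ is aligned with $m_t$. The second holds finished stages in place.

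**Instance I.** Take $L=\lfloor1/(2\beta)\rfloor$ and $\rho=\max\{\delta/\epsilon,\epsilon/\gamma\}$. The real negatives are indexed by the $2kL$ vectors $e=\pm e_{j,l}$, and
$$\ell_e=\tfrac12+\Delta(g_0+g_e),\qquad g_e=-K\sqrt k\,\langle e,\tilde y\rangle+100K^2\sum_tp_t\,\mathbb I_{e\in S_t}.$$

**Instance II.** Take $L=1$ and $\rho=1$. There are $k$ real negatives, with
$$\ell_j=\tfrac12+\Delta(g_0+g_j),\qquad g_j=-K\sqrt k\,\tilde y_j\sum_tp_t\sigma_{t,j}.$$

**Instance III.** Take $L=1$ and $\rho=(\gamma\kappa)^{-1/2}$, where $1/\gamma\le\kappa\le\gamma^3/\epsilon^2$. Then $\kappa\Delta\le\gamma$. Let
$$G(a)=\log(1+e^a)+\log(1+e^{-a}),\qquad P_t=\Gamma(2p_t),\qquad P=\textstyle\sum_tP_t .$$
At most one $P_t$ is nonzero at any point. There are $2k$ real negatives, with
$$\ell_{j,\pm}=\tfrac12+\Delta g_0+\frac{\pm a_j-G(P)}\kappa,\qquad a_j=a_j^0-\kappa\Delta K\sqrt k\,\tilde y_j,\qquad a_j^0=\sum_tP_t\sigma_{t,j}.$$

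**Lemma 4.** *If functions $b_t(w)$ and their first two derivatives are bounded in norm by $b$, then $\sum_tp_tb_t$ and its first two derivatives are bounded by $Cb$. The constant is independent of $K$, $M$ and $T$.*

*Proof.* Let $\Psi=\bigotimes_t(\cos\vartheta_t,\sin\vartheta_t)$, a unit vector indexed by $\iota\in\{0,1\}^T$. Then $\sum_tp_tb_t=\sum_\iota\Psi_\iota^2b_{t(\iota)}$, where $t(\iota)$ is the position of the first zero and the all-ones term is omitted.

Differentiate along a unit direction. Each $\vartheta_t$ depends only on its own block, so $\|\dot\vartheta\|,\|\ddot\vartheta\|\le C$. The tensors obtained from $\Psi$ by rotating different subsets of its factors through a right angle are orthonormal. Hence $\|\dot\Psi\|=\|\dot\vartheta\|$ and $\|\ddot\Psi\|\le\|\ddot\vartheta\|+3\|\dot\vartheta\|^2$. The product rule and Cauchy–Schwarz finish the proof. ∎

**Verification of Assumption 1.** Here $O(\cdot)$ may depend on $K$ and $M$. In the variable $w$, the value, gradient and Hessian of $g_0$ are $O(T)$, $O(\sqrt T)$ and $O(1)$. So in the variable $\theta$, all three are $O(\gamma)$ for $\Delta g_0$. The same holds for
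$$\Delta\sqrt k\,\langle e,\tilde y\rangle=\epsilon\sqrt k\,\langle e,\Pi(\rho y)\rangle .$$
Lemma 4 handles the remaining terms, using $\Delta/\rho^2\le\gamma$ in I, $\epsilon\sqrt k\le\gamma$ in II, and $1/(\kappa\rho^2)=\gamma$ in III. For small $\gamma$, we get $\ell_i\in[1/4,3/4]$ and $\|\nabla_\theta\ell_i\|,\|\nabla_\theta^2\ell_i\|\le1/4$. Thus $\sqrt{\ell_i}$ satisfies Assumption 1.

### D.2 Every solution finishes the chain

**Lemma 5.** *Suppose that $\theta$ is $(\epsilon,\delta)$-stationary in Instance I or II, or that $\|\nabla R_\kappa(\theta)\|\le\epsilon$ in Instance III. Then $x_T\ge3$.*

*Proof.* In I and II, fix a certifying selection and put $V=\sum_i\nu_ig_i$. Moving weight from the dummy to real negatives shows that $(1-\nu)/4\le\delta$. Hence $\nu\ge1/2$.

In III, the losses are symmetric about $\frac12+\Delta g_0-G(P)/\kappa$, so this value is the optimal threshold. Therefore
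$$R_\kappa=\tfrac12+\Delta(g_0+V)+\tfrac\lambda2\|\theta\|^2,\qquad V=\frac1{k\kappa\Delta}\sum_j\big(G(a_j)-G(a_j^0)\big).$$
Here we used $G(a_j^0)=G(P)$, which holds because $G$ is even. Put $\nu=1$ in this case.

In all three cases, with gradients taken in $w$, the hypothesis reads
$$\|w+\nu\nabla g_0+\nabla V\|\le1,\qquad\nu\in[1/2,1]. \tag{12}$$
We verify three properties at this point.

- **(V1)** $\|\nabla_yV\|\le K$.
- **(V2)** If $\|y\|\le2K$, then $\|\nabla_{\xi_s}V\|\le CK^2$ for every $s$.
- **(V3)** If $\|y\|\le2K$ and $p_t=1$, then $\langle m_t,\nabla_yV\rangle\le-K/4$.

Note that $\tilde y=y$ when $\|y\|\le2K$.

*Instance I.* We have $\|\sum_e\nu_ee\|^2\le\sum_e\nu_e^2\le1/k$, which gives (V1). Lemma 4 gives (V2). For (V3), compare with the selection $S_t$. Since $\delta\le\Delta$,
$$100K^2\Big(1-\sum_{e\in S_t}\nu_e\Big)\le2K\|y\|+1\le5K^2 .$$
So $S_t$ carries weight at least $0.95$, and $\langle m_t,\nabla_yV\rangle\le-0.9K$.

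*Instance II.* The bound $\sum_j\nu_j^2\le1/k$ gives (V1), and with Lemma 4 it gives (V2). In (V3) the inner product equals $-K\nu$.

*Instance III.* We have $G'(a)=\tanh(a/2)$, so $|G'|,|G''|\le1$. This gives (V1). Also
$$\frac1k\sum_j|a_j-a_j^0|\le\kappa\Delta K\|y\|\qquad\text{and}\qquad\|\nabla a_j^0\|\le C,$$
which give (V2). If $p_t=1$, then $a_j^0=\sigma_{t,j}$, and
$$\langle m_t,\nabla_yV\rangle=-\frac Kk\sum_j\sigma_{t,j}G'(a_j)\le-K\big(\tanh\tfrac12-2K^2\gamma\big)\le-K/4 .$$

We now use these properties. Since $\|\nabla_yg_0\|\le C$, (12) and (V1) give $\|y\|\le2K$ for large $K$. In each block $\xi_s$, the first term of $g_0$ and the function $V$ together contribute at most $M_0=CK^2$ to (12). Choose $M=2(M_0+5)$. Then $\|\xi_s\|\le M+M_0+1<2M$, so $\Pi$ is the identity near every block.

Suppose that $x_T<3$, and let $t$ be the first index with $x_t<3$. Consider the component along $v_t$ of the vector in (12).

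If $x_t\ge2$, this component is at most $3+M_0-M/2=-2$.

If $x_t<2$, then $p_t=1$ and every $p_s$ has zero gradient in $\xi_t$. By (12) and (V3), $r_t\ge K/4-C\ge2$, so $\Gamma(r_t)=1$. The component is then at most $x_t-5\varphi'(x_t)\le-2$.

Both cases contradict (12). ∎

### D.3 Finishing the chain takes many queries

**Lemma 6.** *Let $k_0=k/(64M^2)$. In each instance, an algorithm making $Q\le Tk_0L/40$ queries returns a point with $x_T\ge3$ with probability at most $1/5$.*

*Proof.* Consider a game that starts in stage $1$. In stage $t$, a *probe* $(j,l)$ reveals whether $l_{t,j}=l$. If so, it also reveals $\sigma_{t,j}$, and group $j$ is *discovered*. Once at least $k_0$ groups are discovered, the game reveals $S_t$ and $v_t$ and moves to the next stage.

Call a point *good* in stage $t$ if $r_t<1$ and $x_s<1$ for all $s\ge t$. Near a good point, $p_s=0$ for $s>t$, and $g_0$ and $p_1,\dots,p_t$ depend only on earlier secrets. So the answer to a query at a good point is determined by the earlier secrets and one probe.

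Run the algorithm against the game, always answering by this rule, and treat its output as one more query point. This run agrees with the real one until it meets a point that is not good or finishes stage $T$. We bound the probabilities of these two events.

*A point that is not good.* Condition on the history of the game. The discovered groups contribute less than $4M\sqrt{k_0/k}=1/2$ to $r_t$. The other signs remain independent and uniform, even given all locations. By Hoeffding's inequality, they contribute at least $1/2$ with probability at most $\exp(-k/(128M^2))$.

The vectors $v_s$ with $s\ge t$ also remain uniform. By Chebyshev's inequality, each event $x_s\ge1$ has probability at most $16M^2/D$. Since $Q\le\epsilon^{-4}e^{1/\epsilon}$, a union bound over all points gives probability at most $1/10$ for small $\epsilon_0$ and large $D$.

*Finishing stage $T$.* A probe in a group with at most $L/2$ excluded locations succeeds with conditional probability at most $2/L$. Over all stages, at most $2Q/L$ groups have more than $L/2$ locations excluded. So the expected number of discoveries is at most $4Q/L$. Finishing needs $Tk_0$ discoveries, which has probability at most $1/10$ by Markov's inequality.

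Outside these two events the output is good, so $x_T<1$. ∎

### D.4 Proof of Theorems 3 and 4

By Lemmas 5 and 6, an algorithm with at most $Tk_0L/40$ queries succeeds with probability at most $1/5$ on the random instance. The same is then true for some fixed choice of the secrets. The threshold has order $L\epsilon^{-3}/\rho$.

- In Instance I, $L\ge1/(4\beta)$ and $\rho\le\delta/(\gamma\epsilon)$. This gives $\Omega((\alpha^{-1}+\beta^{-1})\epsilon^{-2}\delta^{-1})$.
- In Instance II, $L=\rho=1$. This gives $\Omega(\epsilon^{-3})$.
- In Instance III, $L=1$ and $\rho=(\gamma\kappa)^{-1/2}$. This gives $\Omega(\sqrt\kappa\,\epsilon^{-3})$. ∎
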